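# The exact worst-case penalty threshold for the oracle property of group SCAD with large groups

Claude

*Autonomous unpublished manuscript*

**Keywords:** Group selection; Heavy tails; High dimension; Oracle property; Group SCAD

**Abstract.** We study the group SCAD with $p$ groups of size at most $d$, a fixed normalized design, and i.i.d. errors with finite variance. For $d\ge\log p\to\infty$, we determine up to a factor $1+o(1)$ the smallest penalty level at which the oracle property holds for all designs. Above this level the oracle estimator is a local minimizer under a minimum signal condition, and the unique global minimizer under an identifiability condition. Below it there are designs for which every local minimizer selects a false group. The sharp result assumes $o(n)$ relevant predictors in at most half of the groups, a Lindeberg condition, and a growth condition. The last holds if $d/\log p\to\infty$, or if $\log p=o(n)$ and the errors are not sub-Gaussian. For power and Weibull tails the threshold has a closed form.

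## 1. Introduction

Penalized least squares is a standard way to select variables when there are more predictors than observations. The LASSO (Tibshirani, 1996) is convex but biased. Fan and Li (2001) introduced the SCAD to remove this bias. Kim et al. (2008) showed that, in high dimensions, the least squares fit on the true model is a local minimizer of the SCAD criterion with probability tending to one. This fit is called the oracle estimator. Kim and Kwon (2012) and Zhang and Zhang (2012) studied uniqueness and global optimality, and Fan et al. (2014) showed how the oracle estimator can be computed.

Predictors often come in groups, such as the levels of a factor or the terms of a basis expansion. Yuan and Lin (2006) proposed the group LASSO, and Wang et al. (2007) the group SCAD. Guo et al. (2015) proved that the oracle estimator is a local minimizer of the group SCAD criterion when the group sizes are bounded, the errors have $2k$ moments, and the penalty level $\lambda$ satisfies $p/(\sqrt n\lambda)^{2k}\to0$. The number of groups is then at most polynomial in $n$.

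Large groups have been treated under stronger assumptions. Huang et al. (2012) proved a global oracle property of the group MCP for Gaussian errors, and the inequality of Hsu et al. (2012) controls group scores for sub-Gaussian errors. For heavier tails, the maximal inequalities of Lounici et al. (2011), Basu and Kuchibhotla (2025) and Chang (2026) involve an envelope, which in regression depends on the largest entries of the design. They do not identify leading constants. Zhang (2017) obtained a sharp bound over all designs, for single predictors and a spherically distributed response. To our knowledge, the exact penalty level required by large groups under a general error law has not been determined.

In this paper, we determine this level for $d\ge\log p$, under the conditions summarized in the abstract. The main step is an inequality for the largest of many projections of the error vector. Together with a matching construction, it shows that projections onto sets of coordinates are asymptotically the worst case. For example, suppose that $\Pr(|\epsilon_1|>x)\sim cx^{-r}$ with $r>2$, that $\log p\le d=o(n)$, and that each group has operator norm at most $\sqrt n$. The threshold is then

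$$n\lambda^2\sim\sigma^2d+\frac r{r-2}(cn)^{2/r}\Big(\frac{\log p}{\log(n/d)}\Big)^{1-2/r},$$

provided that the right side is of larger order than $n^{2/r}$. For polynomial $p$ and $d$ with a right side of order $n^{2/r}$, we obtain the limiting worst-case probability of the local oracle property, for the exponents specified in Theorem 3. Our sufficiency theorem applies to all group sizes and contains the theorem of Guo et al. (2015).

## 2. The group SCAD and its penalty threshold

Consider the model

$$Y=\sum_{j=1}^pX_j\beta_j^*+\epsilon,$$

where $p\ge2$, $X_j$ is a deterministic $n\times d_j$ matrix, and $d=\max_jd_j$. The group SCAD criterion is

$$Q(\beta)=\frac1{2n}\|Y-X\beta\|^2+\sum_{j=1}^pp_\lambda(\|\beta_j\|).$$

Here $\|\cdot\|$ is the Euclidean norm, $p_\lambda(0)=0$, and $p'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for a fixed $a>2$. Thus $p_\lambda$ is nondecreasing, equals $\lambda t$ on $[0,\lambda]$, and equals $(a+1)\lambda^2/2$ on $[a\lambda,\infty)$.

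The relevant groups are $S=\{1,\dots,q\}$, and they contain $s$ columns in total. Let $P_A$ be the orthogonal projection onto the span of the groups in $A$, and put $H=P_S$. The oracle estimator $\hat\beta^o$ is the least squares estimator restricted to $S$, with residual $e=(I_n-H)\epsilon$. The design, $\beta^*$ and $\lambda$ may depend on $n$.

We use the following conditions.

(B1) The errors are i.i.d. from a fixed law $F$ with mean zero and variance $\sigma^2\in(0,\infty)$.

(B2) There is a constant $M\ge1$ such that $\|X_j\|_{\rm op}^2\le Mn$ for all $j$.

(B3) The eigenvalues of $X_S^{\rm T}X_S/n$ are at least a constant $M_2>0$.

Condition (B2) holds with $M=1$ when each group is orthonormalized. It also follows from (A1) and (A5) of Guo et al. (2015), and (B3) is their (A2). The irrelevant groups may be arbitrarily correlated.

For $R,\delta>0$ define

$$\Phi(R,\delta)=\sup\Big\{\int x^2w\,dF:\ 0\le w\le1,\ \int w\log(\mathrm e+w/\delta)\,dF\le R\Big\},\tag{1}$$

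where $w$ ranges over measurable functions and $\mathrm e=\exp(1)$. One may read $w(x)$ as the chance that the best-fitting false group captures an error of value $x$. Every feasible $w$ has $\int w\,dF\le R$. Replacing $w$ by $w/m$ shows that

$$\Phi(mR,m\delta)\le m\Phi(R,\delta),\qquad m\ge1.\tag{2}$$

Put

$$D=\max(d,\log p),\qquad \tau_n^2=\frac{\sigma^2D}n+\Phi\Big(\frac{\log p}n,\frac Dn\Big),\qquad\Lambda=\lambda\sqrt{n/M}.$$

**Theorem 1.** *Assume (B1)–(B3) and fix $\eta\in(0,1/4)$. Suppose that one of the following holds:*

(i) *$\sqrt M\tau_n\le(1-4\eta)\lambda$, $\log p=o(n\lambda^2)$, and $\max_i|\epsilon_i|=o_P(\sqrt n\lambda)$;*

(ii) *$d$ is bounded, $E|\epsilon_1|^r<\infty$ for some $r\ge2$, and $p/(\sqrt n\lambda)^r\to0$.*

*Then the following statements hold with probability tending to one.*

(a) *$\hat\beta^o$ is a strict local minimizer of $Q$, provided that*

$$\min_{j\in S}\|\beta_j^*\|\ge\{a+(MM_2)^{-1/2}\}\lambda.\tag{3}$$

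(b) *$\hat\beta^o$ is the unique global minimizer of $Q$, provided that, with $K_0=2M(a+1+Ma^2)/\eta$,*

$$\|(I_n-P_A)X\beta^*\|^2\ge4K_0n\lambda^2|S\setminus A|\quad\text{whenever }|A\setminus S|\le K_0|S\setminus A|.\tag{4}$$

Condition (4) is a separation condition of the kind used by Shen et al. (2012). It holds if $\min_{j\in S}\|\beta_j^*\|^2\ge4K_0\lambda^2/\kappa_0$, where $\kappa_0>0$ bounds below the eigenvalues of $X_A^{\rm T}X_A/n$ for all $A\supset S$ with $|A|\le(K_0+1)q$.

We use the following concentration inequality (Boucheron et al., 2013, Theorem 6.10). If $V$ has independent coordinates, each lying in an interval of length $2b$, and $g$ is convex and 1-Lipschitz, then

$$\Pr\{g(V)>Eg(V)+t\}\le\exp\{-t^2/(8b^2)\},\qquad t>0.\tag{5}$$

The next lemma is the main step. Bounding the information carried by a maximizing index is an idea of Russo and Zou (2016), and splitting information over coordinates by the chain rule follows Marton (1996).

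**Lemma 1.** *Assume (B1). For every $\eta>0$ there is $C=C(F,\eta)$ with the following property. If $\log2\le L\le D'$, and $\mathcal P$ is a family of at most $\exp(L)$ orthogonal projections on $\mathbb R^n$ of rank at most $D'$, then*

$$E\max_{\Pi\in\mathcal P}\|\Pi\epsilon\|\le(1+\eta)\{\sigma^2D'+n\Phi(L/n,D'/n)\}^{1/2}+C\sqrt L.$$

**Proof.** Write $R=L/n$, $\delta=D'/n$ and $\Phi=\Phi(R,\delta)$. Fix $\kappa\in(0,1)$, and choose $B$ so that

$$(1+\kappa)\log\{\kappa u/(2\mathrm e)\}\ge\log(\mathrm e+u)\qquad\text{for }u>B.\tag{6}$$

For $K>0$, let $\zeta(x)=x$ if $|x|>K$, and $\zeta(x)=E(\epsilon_1\mid|\epsilon_1|\le K)$ otherwise. Then $\int\zeta\,dF=0$, and $v=\int\zeta^2dF\to0$ as $K\to\infty$. Choose $K$ with $\Pr(|\epsilon_1|\le K)\ge1/2$ and $(B+4)v\le\kappa$. Note that $\zeta(x)^2\le x^2+2v$. Let $Z_i=\zeta(\epsilon_i)$.

We first remove the small errors. Given $Z$, the coordinates of $\epsilon-Z$ are independent and centered, have variance at most $\sigma^2$, and lie in intervals of length $2K$. Hence $E(\|\Pi\epsilon\|^2\mid Z)\le\|\Pi Z\|^2+\sigma^2D'$. Applying (5) conditionally, taking a union bound and integrating gives

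$$E\max_\Pi\|\Pi\epsilon\|\le\big(E\max_\Pi\|\Pi Z\|^2+\sigma^2D'\big)^{1/2}+6K\sqrt L.\tag{7}$$

Next we compare the best projection with a diagonal matrix. Let $\Pi_J$ be the first member of $\mathcal P$ maximizing $\|\Pi Z\|$, and put $U_i=(J,\epsilon_1,\dots,\epsilon_{i-1})$. By Bayes' formula, the law of $\epsilon_i$ given $U_i$ has a density $f_i$ with respect to $F$. Put

$$\varphi(t)=t\log t-t+1\ge0,\qquad k_i=\int\varphi(f_i)\,dF,\qquad a_i=(\Pi_J)_{ii}.$$

By independence and the chain rule, $\sum_iEk_i$ is the mutual information between $J$ and $\epsilon$, so it is at most $L$. Also $\sum_ia_i\le D'$. Define the $U_i$-measurable weights

$$W_i=\min\{1,(a_i+k_i)/\kappa\},$$

and let $T=\{i:W_i=1\}$ and $\Sigma=\sum_iE(W_iZ_i^2)$. With $\mu_i=E(Z_i\mid U_i)$, decompose

$$Z=Z_T+(Z-\mu)_{T^c}+\mu_{T^c},$$

where a subscript set means that the other coordinates are replaced by zero.

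The first term satisfies $E\|Z_T\|^2\le\Sigma$. For the second, if $i<l$ then $(\Pi_J)_{il}(Z_i-\mu_i)1(i,l\notin T)$ is $U_l$-measurable. All cross terms therefore have mean zero, and

$$E\|\Pi_J(Z-\mu)_{T^c}\|^2=\sum_iE\{a_i(Z_i-\mu_i)^21(i\notin T)\}\le\kappa\Sigma.$$

For the third, $\mu_i=\int\zeta(f_i-1)\,dF$ and $(\sqrt t-1)^2\le\varphi(t)$. The Cauchy–Schwarz inequality gives

$$\mu_i^2\le k_i\int\zeta^2(\sqrt{f_i}+1)^2dF\le2k_i\{E(Z_i^2\mid U_i)+v\}.$$

Thus $E\|\mu_{T^c}\|^2\le2\kappa\Sigma+2vL\le2\kappa\Sigma+\kappa D'$. By Minkowski's inequality,

$$(E\|\Pi_JZ\|^2)^{1/2}\le(1+3\sqrt\kappa)\sqrt\Sigma+\sqrt{\kappa D'}.\tag{8}$$

It remains to bound $\Sigma$. Let

$$w(x)=\frac1n\sum_iE\{W_if_i(x)\}=\frac1n\sum_iE(W_i\mid\epsilon_i=x)\in[0,1].$$

Then $\Sigma=n\int\zeta^2w\,dF$. Since $L\le D'$, we have $\bar w:=\int w\,dF\le2\delta/\kappa$, and we may assume $\bar w>0$. Jensen's inequality with weights $W_i$ gives

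$$\int\bar w\,\varphi(w/\bar w)\,dF\le\frac1n\sum_iE(W_ik_i)\le R.$$

Where $w>B\delta$, (6) yields

$$\bar w\,\varphi(w/\bar w)\ge w\log\frac{\kappa w}{2\mathrm e\delta}\ge\frac{w\log(\mathrm e+w/\delta)}{1+\kappa}.$$

So $w'=w1(w>B\delta)/(1+\kappa)$ is feasible in (1), and $\int w'dF\le R\le\delta$. Consequently,

$$\Sigma/n\le B\delta v+(1+\kappa)\int(x^2+2v)w'dF\le(1+\kappa)\Phi+\kappa\delta.$$

Insert this into (8) and (7), and take $\kappa$ small in terms of $\eta$ and $\sigma$. ∎

**Proof of Theorem 1.** We first show that a certain noise event has probability tending to one, and then verify (a) and (b) on that event.

Let $\mathcal P_m$ consist of the nonzero projections $P_{A\cup S}-P_S$ and $P_{A\cup S}-P_A$ with $|A\triangle S|=m$. It has at most $p^m$ members, each of rank at most $md$. Put $N_m=\max_{\Pi\in\mathcal P_m}\|\Pi\epsilon\|$, with an empty maximum equal to zero, and let

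$$\mathcal E=\{N_m\le(1-\eta)\sqrt m\,\Lambda\text{ for all }m\ge1\}.$$

Suppose (i) holds. Lemma 1 with $(L,D')=(m\log p,mD)$ and (2) give $EN_m\le(1-3\eta)\sqrt m\Lambda$ for all $m$, once $n$ is large. Choose $b=o(\Lambda)$ such that $\Omega=\{\max_i|\epsilon_i|\le b\}$ has probability tending to one. For large $n$,

$$E(N_m\mid\Omega)\le EN_m/\Pr(\Omega)\le(1-2\eta)\sqrt m\Lambda.$$

The errors remain independent given $\Omega$. By (5),

$$\Pr(\mathcal E^c\mid\Omega)\le\sum_{m\ge1}\exp\{-m\eta^2\Lambda^2/(8b^2)\}\to0.$$

Suppose instead that (ii) holds. Choose $t\to\infty$ with $t=o(\Lambda)$ and $p=o(t^r)$. Taking $1/2$-nets gives $N_m\le2\max_uu^{\rm T}\epsilon$, where $u$ ranges over at most $(5^dp)^m$ unit vectors in the column space of $X$. If $h_i$ are the diagonal entries of the projection onto that space, then $u_i^2\le h_i$ and

$$E\sum_ih_i\epsilon_i^21(|\epsilon_i|>t)\le pd\,t^{2-r}E|\epsilon_1|^r=o(t^2).$$

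Thus, with probability tending to one, $\sum_iu_i^2\epsilon_i^2\le2t^2$ for all these vectors and all $m$. On this event,

$$u^{\rm T}\epsilon\le V_u+2\sqrt m\,t,\qquad V_u=\sum_i\min(u_i\epsilon_i,t/\sqrt m).$$

The summands of $V_u$ have nonpositive means. For $\theta=\sqrt m(\log t)/t$, the inequality $\exp(z)\le1+z+z^2\exp(z_+)/2$ gives $E\exp(\theta V_u)\le\exp(\theta^2\sigma^2t/2)\le\exp(m)$ for large $n$. The probability that $V_u>(r+1)\sqrt m\,t$ for some $m$ and $u$ is therefore at most $\sum_m(\mathrm e\,5^dp\,t^{-r-1})^m\to0$. Again $\Pr(\mathcal E)\to1$.

We now prove (a), using only $N_1<\Lambda$. For $j\notin S$,

$$\|X_j^{\rm T}e\|/n\le\sqrt{M/n}\,\|(P_{S\cup\{j\}}-P_S)\epsilon\|<\lambda.$$

For $j\in S$, the vector $(P_S-P_{S\setminus\{j\}})\epsilon$ equals $X_Sz$ for some $z$ with $z_j=\hat\beta_j^o-\beta_j^*$. By (B3), $\|z_j\|<\lambda/\sqrt{MM_2}$, so (3) gives $\|\hat\beta_j^o\|>a\lambda$. For all sufficiently small $h\ne0$,

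$$Q(\hat\beta^o+h)-Q(\hat\beta^o)=\frac{\|Xh\|^2}{2n}+\sum_{j\notin S}\Big(\lambda\|h_j\|-\frac{h_j^{\rm T}X_j^{\rm T}e}n\Big)>0.$$

For (b), we compare $Q$ with a subset selection criterion by Maurey's randomization (Pisier, 1981). Related comparisons appear in Zhang and Zhang (2012) and Soubies et al. (2015). Fix $\epsilon$ in $\mathcal E$ and any $\beta$. Include each group $j$ in a random set $A$ independently, with probability

$$\pi_j=\begin{cases}\min(1,M\|\beta_j\|/\lambda),&j\notin S,\\1,&j\in S,\ \|\beta_j\|\ge a\lambda,\\1/2,&j\in S,\ \|\beta_j\|<a\lambda.\end{cases}$$

The vector with blocks $\beta_j/\pi_j$ on $A$ and zero elsewhere has mean $\beta$. By (B2),

$$\frac{E_A\|(I_n-P_A)Y\|^2}{2n}\le\frac{\|Y-X\beta\|^2}{2n}+\sum_jv_j,\qquad v_j=\frac M2\|\beta_j\|^2(\pi_j^{-1}-1),$$

where $v_j=0$ if $\pi_j=0$. Checking each case in the definition of $\pi_j$ gives

$$p_\lambda(\|\beta_j\|)-v_j\ge\begin{cases}\pi_j\lambda^2/(2M),&j\notin S,\\(a+1)\lambda^2/2-(1-\pi_j)(a+1+Ma^2)\lambda^2,&j\in S.\end{cases}$$

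Put $Q^*=\|e\|^2/(2n)+q(a+1)\lambda^2/2$, so that $Q^*\ge Q(\hat\beta^o)$. With $k=|A\setminus S|$ and $l=|S\setminus A|$, we obtain

$$Q(\beta)\ge Q^*+\frac{E_AG(A)}{2n},\qquad G(A)=\|(I_n-P_A)Y\|^2-\|e\|^2+\Lambda^2(k-\eta K_0l).$$

Clearly $G(S)=0$. For $A\ne S$, let $\Pi=P_{A\cup S}-P_A$. Then

$$G(A)=\|\Pi Y\|^2-\|(P_{A\cup S}-P_S)\epsilon\|^2+\Lambda^2(k-\eta K_0l)\ge\|\Pi Y\|^2+\eta\Lambda^2(k-K_0l).$$

This is positive if $k>K_0l$. Otherwise $l\ge1$, and $\mathcal E$ gives $\|\Pi\epsilon\|\le\Lambda\sqrt{2K_0l}$. By (4), $\|\Pi X\beta^*\|\ge2\Lambda\sqrt{K_0l}$. Since $(2-\sqrt2)^2>\eta$, again $G(A)>0$.

Hence $Q(\beta)\le Q(\hat\beta^o)$ forces $A=S$ almost surely. In that case $\beta$ is supported on $S$ and $Q(\beta)=Q^*+\|X(\beta-\hat\beta^o)\|^2/(2n)$. By (B3), $\beta=\hat\beta^o$. ∎

**Remark 1.** The assumptions of Guo et al. (2015) imply (ii) with $r=2k$, and they imply (3). Here we read their dimension condition as it is used in their proof, since the printed statement has a misplaced parenthesis. Their theorem is therefore contained in part (a).

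To show that the level $\sqrt M\tau_n$ is exact, we need one more condition.

(B4) $\log p=o(n\tau_n^2)$, and $E\{\epsilon_1^21(|\epsilon_1|>h\sqrt n\tau_n)\}=o(\tau_n^2)$ for every $h>0$.

The second part is a Lindeberg condition. It implies $\max_i|\epsilon_i|=o_P(\sqrt n\tau_n)$. So under (B4), condition (i) holds for some $\eta$ and all large $n$ whenever $\liminf\lambda/(\sqrt M\tau_n)>1$.

The first part of (B4) holds for every $F$ if $d/\log p\to\infty$. It also holds for every $d$ if $R=(\log p)/n\to0$ and $F$ is not sub-Gaussian. To see this, put $\pi=\Pr(|\epsilon_1|>t)$. For small $R$, the function $w=R1(|x|>t)/\{\pi\log(\mathrm e+1/\pi)\}$ is feasible in (1) for every $\delta\ge R$. Hence $\liminf\tau_n^2/R\ge t^2/\log(\mathrm e+1/\pi)$, which is unbounded in $t$.

**Theorem 2.** *Assume (B1) and (B4). Let $p\to\infty$, $q\le p/2$ and $s=o(n)$, and let the irrelevant groups have size $d$, where $\log p\le d\le n$. Suppose that $\limsup\lambda/(\sqrt M\tau_n)<1$. For any relevant groups and coefficients, there are deterministic irrelevant groups, orthogonal to $X_S$ and satisfying (B2), such that with probability tending to one every local minimizer of $Q$ has a nonzero irrelevant group.*

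**Proof.** For a set $I$ of $d$ observations, let $E_I$ consist of the corresponding columns of $I_n$. We use groups of the form

$$X_j=\sqrt{Mn}\,(I_n-H)E_{I_j}.\tag{9}$$

A local minimizer supported in $S$ must satisfy $\|X_j^{\rm T}(Y-X\beta)\|\le n\lambda$ for $j\notin S$. For the groups (9), this says $\|e_{I_j}\|\le\Lambda$. It suffices to find sets for which $\max_j\|e_{I_j}\|>\Lambda$ with probability tending to one. We first construct one set that depends on $\epsilon$. We then remove the dependence by the random covering method of Shannon (1959).

Write $R=(\log p)/n$, $\delta=d/n$ and $\tau=\tau_n$. Fix $t<1$ with $t>\limsup\Lambda^2/(n\tau^2)$. Multiplying a near maximizer in (1) by $t$ gives a function $w$ such that, with $\ell=\log(\mathrm e+w/\delta)$,

$$\int w\ell\,dF\le tR,\qquad\int x^2w\,dF=t\Phi(R,\delta)+o(\tau^2).$$

We discard the points where $\ell$ is very small or very large. For fixed $B$ and $K$,

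$$\int_{\ell\le B}x^2w\,dF\le K^2R+\exp(B)\,\delta\int_{|x|>K}x^2dF.$$

Since $R=o(\tau^2)$, $\delta\le\tau^2/\sigma^2$ and $K$ is arbitrary, the left side is $o(\tau^2)$ for each fixed $B$. It is therefore $o(\tau^2)$ along some sequence $B_n\to\infty$.

By (B4), there is $b=o(\sqrt n\tau)$, $b>0$, with $\int_{|x|>b}x^2dF=o(\tau^2)$. Put $K_n=b\log p/(\sqrt n\tau)=o(\log p)$. Then

$$\int_{\ell>K_n}x^2w\,dF\le b^2R/K_n+o(\tau^2)=o(\tau^2).$$

Let $w_1=w1(B_n<\ell\le K_n)$, $\theta=t\delta$ and $\omega=\max(\theta,w_1)$. We have $\int w_1dF\le R/B_n=o(\delta)$, and $\theta/w_1\to0$ uniformly on $\{w_1>0\}$. Thus

$$\int\omega\,dF=(t+o(1))\delta,\qquad\int x^2\omega\,dF=(t+o(1))\tau^2.\tag{10}$$

Given $\epsilon$, include each $i$ in a set $I$ independently with probability $\omega(\epsilon_i)$. The pairs $(\epsilon_i,1(i\in I))$ are i.i.d. Fix $t'\in(t,1)$. We claim that, with probability tending to one,

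$$|I|\le d,\qquad\|e_I\|>\Lambda,\qquad\sum_{i\in I}\log\{\omega(\epsilon_i)/\theta\}\le t'\log p.\tag{11}$$

The first inequality follows from (10), because $d\to\infty$.

For the second, $\sum_{i\in I}\epsilon_i^21(|\epsilon_i|\le b)$ has mean $(t+o(1))n\tau^2$ and variance $O(b^2n\tau^2)=o(n^2\tau^4)$. Moreover, by independence and centering,

$$E\|(H\epsilon)_I\|^2\le\sum_i\Big(H_{ii}^2\int x^2\omega\,dF+\sigma^2H_{ii}\int\omega\,dF\Big)=O(s\tau^2)=o(n\tau^2).$$

Hence $\|e_I\|^2\ge(t-o_P(1))n\tau^2$.

For the third, $\log(\omega/\theta)$ vanishes where $w_1=0$ and lies in $[0,(1+o(1))\ell]$ elsewhere. The sum therefore has mean at most $(t+o(1))\log p$ and variance $O(K_n\log p)=o(\log^2p)$. This proves the claim.

Let $g(\epsilon)$ be the conditional probability of (11), so that $g(\epsilon)\to1$ in probability. Now draw a set independently of $\epsilon$, including each index independently with probability $\theta$. Since $\omega\ge\theta$, the likelihood ratio of the first sampling scheme to the second is at most $\prod_{i\in I}\omega(\epsilon_i)/\theta$. On (11) this is at most $p^{t'}$. The new set therefore satisfies (11) with conditional probability at least $p^{-t'}g(\epsilon)$.

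Among $p-q$ independent such sets, the probability that none satisfies (11) is at most

$$E\exp\{-p^{1-t'}g(\epsilon)/2\}\to0.$$

By Fubini's theorem, some deterministic list of sets does at least as well. Enlarge the sets with fewer than $d$ elements, and replace those with more than $d$ by arbitrary sets of size $d$. ∎

**Remark 2.** Under (B3), the designs (9) satisfy (4) as soon as $M_2\min_{j\in S}\|\beta_j^*\|^2\ge4K_0\lambda^2$. In the setting of Theorem 2, the local and the global oracle property thus have the same worst-case threshold $\sqrt M\tau_n$. A stronger signal does not lower it.

## 3. Explicit thresholds

In this section we evaluate $\tau_n$ for several error laws. We then treat a polynomial regime in which the Lindeberg condition fails.

### 3.1. Finite moments, power tails and Weibull tails

**Corollary 1.** *Assume (B1) and $D=o(n)$, and put $m_n=\log p/\log(n/D)$.*

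(a) *If $E|\epsilon_1|^r<\infty$ with $r\ge2$, then (i) holds for some $\eta$ and all large $n$ whenever, for a fixed $h>0$,*

$$n\lambda^2/M\ge(1+h)\sigma^2d+h\,n^{2/r}(1+m_n)^{1-2/r}.$$

(b) *If $\Pr(|\epsilon_1|>x)\sim cx^{-r}$ with $r>2$, then*

$$n\tau_n^2\sim\sigma^2D+\frac r{r-2}(cn)^{2/r}m_n^{1-2/r},$$

*and (B4) holds if and only if $n\tau_n^2/n^{2/r}\to\infty$.*

(c) *If $-\log\Pr(|\epsilon_1|>x)\sim x^\nu$ with $0<\nu<2$, then*

$$n\tau_n^2\sim\sigma^2D+(\log p)\{\log(n/\log p)\}^{2/\nu-1},$$

*and (B4) holds if $n\tau_n^2/(\log n)^{2/\nu}\to\infty$.*

**Proof.** Write $R=(\log p)/n$, $\delta=D/n$ and $\rho=m_n/n=R/\log(1/\delta)$. Let

$$\Psi(u)=\sup\Big\{\int x^2w\,dF:\ 0\le w\le1,\ \int w\,dF\le u\Big\}.$$

For $u\le1$, this is the integral over $(0,u)$ of the squared upper quantile function of $|\epsilon_1|$. For $\kappa\in(0,1)$,

$$\Psi\Big(\frac R{\log(\mathrm e+1/\delta)}\Big)\le\Phi(R,\delta)\le\Psi\Big(\frac\rho{1-\kappa}\Big)+\delta^\kappa\Psi(R/\delta^\kappa).\tag{12}$$

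The lower bound uses $w\le1$. The upper bound follows by splitting a feasible $w$ according to whether $w>\delta^\kappa$.

In (a) and (b), $\Psi(u)\le Cu^{1-2/r}$ for all $u>0$. The last term of (12) is therefore $O(\delta^{2\kappa/r}R^{1-2/r})=o(\rho^{1-2/r})$. Also $R=o(\rho^{1-2/r})$, because $\rho\le\delta\to0$.

In (a), Hölder's inequality gives $\Psi(u)=o(u^{1-2/r})$ as $u\to0$. Hence $n\tau_n^2\le\sigma^2d+o(n\rho^{1-2/r})$. Together with $\max_i|\epsilon_i|=o_P(n^{1/r})$, this proves (a).

In (b), $\Psi(u)\sim\frac r{r-2}c^{2/r}u^{1-2/r}$, and we let $\kappa\to0$ in (12). For fixed $h$, the expectation in (B4) divided by $\tau_n^2$ has order $n(\sqrt n\tau_n)^{-r}$. This gives the stated equivalence.

In (c), $\Psi(u)\sim u\{\log(1/u)\}^{2/\nu}$, and the lower bound follows from (12) and $\delta\ge R$. For the upper bound, put $x_0=(1+\kappa)\{\log(1/R)\}^{1/\nu}$ and $\theta=(1-\kappa)x_0^{\nu-2}$. Distinguishing whether $w\ge\delta\exp(\theta x^2)$ shows that

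$$x^2w\le\theta^{-1}w\log(\mathrm e+w/\delta)+\delta x^2\exp(\theta x^2).$$

Use this on $K<|x|\le x_0$, and note that $\int_{|x|>x_0}x^2dF=o(R)$. We obtain

$$\Phi(R,\delta)\le K^2R+\frac R\theta+\delta\int_{|x|>K}x^2\exp\{(1-\kappa)|x|^\nu\}\,dF+o(R).$$

Let $n\to\infty$, then $K\to\infty$, and then $\kappa\to0$. Under the last condition in (c), the expectation in (B4) is $o(1/n)=o(\tau_n^2)$. ∎

**Remark 3.** Consider the signal strength $\min_{j\in S}\|\beta_j^*\|\ge M_3n^{-(1-c_2)/2}$ of Guo et al. (2015), with $2k$ moments and $1/k\le c_2<1$. Take $\lambda$ to be a small multiple of $n^{-(1-c_2)/2}$. Under (B1)–(B3), Corollary 1(a) and Theorem 1(a) allow

$$d=o(n^{c_2}),\qquad\log p=O\big(n^{(kc_2-1)/(k-1)}\log n\big).$$

Their theorem requires $d=O(1)$ and $p=o(n^{kc_2})$.

**Remark 4.** Group size affects the threshold even when $\sigma^2d$ is negligible. In Corollary 1(b), take $r=3$ and $\log p\sim n^{0.1}$. Raising $d$ from $\log p$ to $n^{0.55}$ multiplies $\tau_n^2$ asymptotically by $2^{1/3}$, although $d=o(n\tau_n^2)$ throughout. The exact threshold is thus not the sum of $\sigma^2d/n$ and a term free of $d$.

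### 3.2. Polynomially many groups

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of unit rate on $(0,\infty)$.

**Theorem 3.** *Assume (B1), with $\Pr(|\epsilon_1|>x)\sim cx^{-r}$ and $r>2$, and put $z_n=(cn)^{1/r}$. Suppose that*

$$p=n^{\alpha+o(1)},\qquad d=n^{\gamma+o(1)},\qquad d/z_n^2\to\vartheta\in[0,\infty),\qquad\Lambda^2/z_n^2\to y\in(0,\infty),$$

*where $0<\gamma<1$ and $m<\alpha/(1-\gamma)<m+1$ for an integer $m\ge1$. Fix relevant groups and coefficients satisfying (B2), (B3) and (3), with $q\le p/2$ and $s=o(n)$. Then*

$$\inf\Pr(\hat\beta^o\text{ is a local minimizer of }Q)\to\Pr\Big(\sigma^2\vartheta+\sum_{i=1}^m\Gamma_i^{-2/r}\le y\Big),$$

*where the infimum is over all irrelevant groups of size $d$ satisfying (B2).*

**Proof.** Let $T_m$ be the sum of the $m$ largest $\epsilon_i^2$. The $m$ smallest of $n$ uniform variables, multiplied by $n$, converge jointly to $\Gamma_1,\dots,\Gamma_m$. The quantile transformation then shows that $T_m/z_n^2$ converges in law to $\sum_{i\le m}\Gamma_i^{-2/r}$, whose distribution is continuous.

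By the proofs of Theorems 1(a) and 2, it suffices to show that

$$N_1^2\le\sigma^2d+T_m+o_P(z_n^2)\tag{13}$$

along every sequence of designs, and that some designs of the form (9) satisfy

$$\max_j\|e_{I_j}\|^2\ge\sigma^2d+T_m-o_P(z_n^2).\tag{14}$$

Put $b=z_n/\log n$, $\xi_i=\epsilon_i1(|\epsilon_i|\le b)$ and $\chi=\epsilon-\xi$. Then $E\|\chi\|_1=O(z_n\log^{r-1}n)$ and $\|E\xi\|=o(z_n)$. Apply (5) with deviation $z_n(\log n)^{-1/4}$ to $\|\Pi\xi\|$ and to $\pm(\Pi\xi)_i$. There are only polynomially many such functions, so uniformly over $\Pi\in\mathcal P_1$,

$$\|\Pi\xi\|\le\sigma\sqrt d+o_P(z_n),\qquad\|\Pi\xi\|_\infty=o_P(z_n).$$

Choose $\kappa>0$ with $(m+1)(1-\gamma-\kappa)>\alpha$. The set $I(\Pi)=\{i:\Pi_{ii}>n^{-\kappa}\}$ has at most $dn^\kappa$ elements. The entries of $\chi$ outside it contribute at most $n^{-\kappa/2}\|\chi\|_1=o_P(z_n)$ to $\|\Pi\epsilon\|$. The probability that some $I(\Pi)$ contains $m+1$ nonzero entries of $\chi$ is at most

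$$p\{dn^\kappa\Pr(|\epsilon_1|>b)\}^{m+1}\to0.$$

Outside this event,

$$\|\Pi(\xi+\chi_{I(\Pi)})\|^2\le\|\Pi\xi\|^2+T_m+2\sqrt{mT_m}\,\|\Pi\xi\|_\infty,$$

which proves (13).

For (14), partition the observations into blocks of size $\lfloor d/m\rfloor$, the last possibly smaller. There are $O((n/d)^m)=o(p)$ unions of $m$ blocks, so the sets $I_j$ can be chosen to cover each such union. By exchangeability, with ties broken at random, the $m$ largest $|\epsilon_i|$ lie in distinct full blocks with probability tending to one. They also exceed $b$ with probability tending to one. Let $I$ be the union of these blocks.

Bernstein's inequality with deviation $z_n^2(\log n)^{-1/4}$ shows that the sum of $\xi_i^2$ over a full block is $\sigma^2d/m+o_P(z_n^2)$, uniformly over blocks. Hence $\|\epsilon_I\|^2\ge\sigma^2d+T_m-o_P(z_n^2)$.

It remains to show that $\|(H\epsilon)_I\|=o_P(z_n)$. For $h>0$, let $I^h$ be the union of the blocks that contain an error with $|\epsilon_i|>hz_n$. Summing over pairs $(i,l)$ in the same block,

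$$E\|(H\epsilon)_{I^h}\|^2\le\sum_{(i,l)}E\{1(|\epsilon_i|>hz_n)(H\epsilon)_l^2\}\le\frac{C_h}n\sum_{(i,l)}(H_{li}^2z_n^2+H_{ll})\le\frac{C_hs(z_n^2+d)}n.$$

The right side is $o(z_n^2)$. Since $\liminf_n\Pr(I\subset I^h)\to1$ as $h\to0$, (14) follows. ∎

**Remark 5.** In this regime the worst false group captures the $m=\lfloor\alpha/(1-\gamma)\rfloor$ largest errors. The limit lies strictly between zero and one for every $y>\sigma^2\vartheta$. So without the Lindeberg condition there need not be a sharp threshold.

## 4. Conclusion

We have studied the group SCAD for fixed designs and i.i.d. errors with finite variance. Under the conditions of Theorems 1 and 2, the worst-case threshold for both the local and the global oracle property is $\sqrt M\tau_n$. It is attained by groups built from sets of observations.

Several questions remain. The first part of (B4) excludes sub-Gaussian errors with $d$ comparable to $\log p$, and it excludes $\log p$ comparable to $n$. We do not determine the exact constant in these cases, and for $d<\log p$ we prove only sufficiency. A particular design may also permit a smaller penalty than the worst one. Choosing $\lambda$ from the data and computing the global minimizer are not addressed here.

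## References

Basu, S., Kuchibhotla, A.K., 2025. Maximal inequalities for independent random vectors. arXiv:2504.17885.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press, Oxford.

Chang, W., 2026. Worst-case maximal inequalities for heavy-tailed random vectors. arXiv:2607.00261.

Fan, J., Li, R., 2001. Variable selection via nonconcave penalized likelihood and its oracle properties. J. Amer. Statist. Assoc. 96, 1348–1360.

Fan, J., Xue, L., Zou, H., 2014. Strong oracle optimality of folded concave penalized estimation. Ann. Statist. 42, 819–849.

Guo, X., Zhang, H., Wang, Y., Wu, J.-L., 2015. Model selection and estimation in high dimensional regression models with group SCAD. Statist. Probab. Lett. 103, 86–92.

Hsu, D., Kakade, S.M., Zhang, T., 2012. A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab. 17, no. 52.

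Huang, J., Breheny, P., Ma, S., 2012. A selective review of group selection in high-dimensional models. Statist. Sci. 27, 481–499.

Kim, Y., Choi, H., Oh, H., 2008. Smoothly clipped absolute deviation on high dimensions. J. Amer. Statist. Assoc. 103, 1665–1673.

Kim, Y., Kwon, S., 2012. Global optimality of nonconvex penalized estimators. Biometrika 99, 315–325.

Lounici, K., Pontil, M., van de Geer, S., Tsybakov, A.B., 2011. Oracle inequalities and optimal inference under group sparsity. Ann. Statist. 39, 2164–2204.

Marton, K., 1996. A measure concentration inequality for contracting Markov chains. Geom. Funct. Anal. 6, 556–571.

Pisier, G., 1981. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, Exp. 5.

Russo, D., Zou, J., 2016. How much does your data exploration overfit? Controlling bias via information usage. arXiv:1511.05219.

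Shannon, C.E., 1959. Coding theorems for a discrete source with a fidelity criterion. IRE Nat. Conv. Rec., Part 4, 142–163.

Shen, X., Pan, W., Zhu, Y., 2012. Likelihood-based selection and sharp parameter estimation. J. Amer. Statist. Assoc. 107, 223–232.

Soubies, E., Blanc-Féraud, L., Aubert, G., 2015. A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. SIAM J. Imaging Sci. 8, 1607–1639.

Tibshirani, R., 1996. Regression shrinkage and selection via the Lasso. J. R. Stat. Soc. B 58, 267–288.

Wang, L., Chen, G., Li, H., 2007. Group SCAD regression analysis for microarray time course gene expression data. Bioinformatics 23, 1486–1494.

Yuan, M., Lin, Y., 2006. Model selection and estimation in regression with grouped variables. J. R. Stat. Soc. B 68, 49–67.

Zhang, C.-H., Zhang, T., 2012. A general theory of concave regularization for high-dimensional sparse estimation problems. Statist. Sci. 27, 576–593.

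Zhang, K., 2017. Spherical cap packing asymptotics and rank-extreme detection. IEEE Trans. Inform. Theory 63, 4572–4584.
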